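# A Short Analysis of Bayesian Optimisation with Unknown Gaussian Process Hyper-Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and de Freitas bounded the cumulative regret of expected improvement when the noise is sub-Gaussian and the kernel length-scales are re-estimated within fixed limits. We give a short, self-contained proof of their theorem. Its only tail bound is Markov's inequality, applied to the marginal likelihood of the Gaussian process. A trace computation makes this bound uniform in the length-scales, which may therefore depend on the past data in any way. A single Cauchy–Schwarz inequality then supplies both the confidence interval and the lower bound on the variance that the analysis needs.

## 1 Introduction

Bayesian optimisation searches for the maximum of an expensive function by fitting a Gaussian process (GP) to the evaluations made so far. In practice the kernel hyper-parameters are fitted to the same evaluations, so that both the query points and the model depend on the noise.

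Bull [4] analysed expected improvement (EI) with bounded, estimated length-scales and exact observations. Wang and de Freitas [15] gave a cumulative regret bound for noisy observations. Their argument consists of ten lemmas and a proposition. It draws on a tail inequality for quadratic forms [8], the representer theorem, and results from [4] and [12]. Its concentration lemmas treat the query points and length-scales as fixed, and it uses without proof that the posterior variance is monotone in the length-scales.

Later analyses rest on self-normalised confidence bounds [1, 5]. Tran-The et al. [13] use them for EI with a known kernel and a different incumbent, and Berkenkamp et al. [3] for GP-UCB with shrinking length-scales. The closest later work is that of Li and Luo [9], who treat a family of criteria containing EI, with learned hyper-parameters. They assume a comparison between posterior variances, as well as Lipschitz dependence of the posterior mean and standard deviation on the hyper-parameters. They also scale EI by one confidence radius common to all hyper-parameters.

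Here we prove the theorem of [15] under its own hypotheses, allowing fully adaptive queries and length-scales. The simplification comes from comparing marginal likelihoods across length-scales, which takes one trace inequality. We never need to know how the posterior mean varies with the length-scales, and we never split its error into bias and noise. The proof uses only textbook linear algebra and probability.

## 2 Bayesian optimisation

Let $f:\mathcal X\to\mathbb R$, with $\mathcal X\subset\mathbb R^d$, have a maximiser $x^*$. In round $t$ we choose $x_t\in\mathcal X$ and observe $y_t=f(x_t)+\epsilon_t$. Write $\mathbf y_n$ and $\boldsymbol\epsilon_n$ for the vectors of the first $n$ observations and noise values. As in [15], the maxima that define the algorithm are assumed to be attained, which is automatic for compact $\mathcal X$. All choices are measurable.

### 2.1 Bayesian optimisation with Gaussian processes

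For a vector $\theta$ of positive length-scales, the kernel is

$$
k^\theta(x,x')=\int_{\mathbb R^d}e^{\mathrm i\,\omega\cdot(x-x')}\Big(\prod_{i=1}^d\theta_i\Big)\,p(\theta_1\omega_1,\dots,\theta_d\omega_d)\,d\omega, \tag{1}
$$

where the probability density $p(\omega)$ is a non-increasing function of $\|\omega\|$. Thus $k^\theta$ is continuous and $k^\theta(x,x)=1$. Every kernel satisfying the conditions of [4], which are the ones adopted in [15], has this form. The squared exponential and Matérn kernels are examples.

Let $K_n^\theta$ be the kernel matrix of $x_1,\dots,x_n$. Put $S_n^\theta=K_n^\theta+\sigma^2I$ and $\mathbf k_n^\theta(x)=(k^\theta(x_i,x))_{i\le n}$. The posterior mean and variance are

$$
\mu_n(x;\theta)=\mathbf k_n^\theta(x)^{\mathsf T}(S_n^\theta)^{-1}\mathbf y_n,
\qquad
\sigma_n^2(x;\theta)=1-\mathbf k_n^\theta(x)^{\mathsf T}(S_n^\theta)^{-1}\mathbf k_n^\theta(x).
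$$

Let $Z$ be a standard normal variable, with density $\phi$ and distribution function $\Phi$. Given length-scales $\theta_t$ and a scale $\nu_t>0$, the query $x_t$ maximises the rescaled EI criterion

$$
\alpha_t(x)=\mathbb E_Z\big(\mu_{t-1}(x;\theta_t)+\nu_t\sigma_{t-1}(x;\theta_t)Z-\mu_t^+\big)_+,
\qquad
\mu_t^+=\max_{x\in\mathcal X}\mu_{t-1}(x;\theta_t).
$$

### 2.2 Algorithms covered by the theory

Fix $\delta\in(0,1)$ and put $\ell_t=\log(\pi^2t^2/3\delta)$, so that $\ell_t\ge\max\{1,\log t\}$. The algorithm may select $\theta_t$ and $\nu_t$ from the past data by any rule, provided that for all $t\ge1$

$$
\theta^L\le\theta_t\le\theta^U,
\qquad
c_1\big(\gamma_{t-1}^{\theta_t}+\ell_t\big)\le\nu_t^2\le c_2\big(\gamma_{t-1}^{\theta_t}+\ell_t\big). \tag{2}
$$

Here $\theta^L,\theta^U,c_1,c_2$ are fixed and positive, vector inequalities are coordinate-wise, and $\gamma$ is the maximum information gain of Section 3.3.

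In [15] the second condition reads $\nu_t^2=\Theta\big(\gamma+\sqrt{(\ell_t+\log2)\gamma}+\ell_t\big)$ with $\gamma=\gamma_{t-1}^{\theta_t}$. The middle term is at most $\gamma+\ell_t$, so the two conditions are equivalent.

## 3 Theoretical analysis

We first collect the definitions and elementary facts behind the theorem.

### 3.1 Background: Regret

The regret in round $t$ is $r_t=f(x^*)-f(x_t)$, and the cumulative regret is $R_T=r_1+\dots+r_T$.

### 3.2 Background: Sub-Gaussian noise

Let $\mathcal F_{t-1}$ record everything determined before $\epsilon_t$ is drawn, including $x_t$. We assume that $\sigma>0$ and

$$
\mathbb E\big[e^{\rho\epsilon_t}\mid\mathcal F_{t-1}\big]\le e^{\rho^2\sigma^2/2}\qquad\text{for all }\rho\in\mathbb R. \tag{3}
$$

The independent $\sigma$-sub-Gaussian noise of [15] is a special case.

### 3.3 Background: Information gain

The information gain of $x_1,\dots,x_n$ is

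$$
\mathcal I_n^\theta=\tfrac12\log\det(I+\sigma^{-2}K_n^\theta)=\tfrac12\sum_{t=1}^n\log\big(1+\sigma^{-2}\sigma_{t-1}^2(x_t;\theta)\big). \tag{4}
$$

The second equality holds because the Schur complement of $S_{t-1}^\theta$ in $S_t^\theta$ is $\sigma^2+\sigma_{t-1}^2(x_t;\theta)$.

The maximum information gain $\gamma_n^\theta$ is the supremum of $\mathcal I_n^\theta$ over all choices of $n$ points, with repetitions allowed as usual. By (4) it is non-decreasing in $n$, and its value at $n=1$ is $\gamma_1=\frac12\log(1+\sigma^{-2})$. We abbreviate $\gamma_n^{\theta^L}$ to $\gamma_n^L$.

### 3.4 Background: Reproducing kernel Hilbert spaces

For matrices or kernels, $A\preceq A'$ means that $A'-A$ is positive semi-definite. The factor $p(\theta_1\omega_1,\dots,\theta_d\omega_d)$ in (1) is non-increasing in each $\theta_i$. Since the Fourier transform of a non-negative function is a positive semi-definite kernel,

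$$
k^\theta\preceq\Big(\prod_{i=1}^d\frac{\theta_i}{\theta_i'}\Big)k^{\theta'}\qquad\text{whenever }\theta'\le\theta. \tag{5}
$$

Write $h\otimes h$ for the kernel $h(x)h(x')$. If $h$ has norm $B$ in the reproducing kernel Hilbert space $\mathcal H_\theta(\mathcal X)$ of $k^\theta$, then $h\otimes h\preceq B^2k^\theta$. This is Cauchy–Schwarz applied to $\sum_jb_jh(z_j)=\langle h,\sum_jb_jk^\theta(z_j,\cdot)\rangle$.

Put $C_2=\prod_i\theta_i^U/\theta_i^L$. If $f\in\mathcal H_{\theta^U}(\mathcal X)$ has norm $\|f\|_U$, then (5) gives

$$
f\otimes f\preceq C_2\|f\|_U^2\,k^\theta\qquad\text{for all }\theta^L\le\theta\le\theta^U. \tag{6}
$$

We need nothing more about these spaces.

### 3.5 Main result

**Theorem 1.** *Suppose that $f\in\mathcal H_{\theta^U}(\mathcal X)$ and that (2) and (3) hold. There is a constant $C$, depending only on $d,\sigma,C_2,\|f\|_U,c_1,c_2$, such that with probability at least $1-\delta$, for all $T\ge1$,*

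$$
R_T\le C\sqrt{(\gamma_{T-1}^L+\ell_T)\log(e+T/\sigma^2)}\;\sqrt{\gamma_T^L\,T}. \tag{7}
$$

*In particular, $R_T=\mathcal O\big(\beta_T\sqrt{\gamma_T^LT}\big)$, where*

$$
\beta_T=2\log\Big(\frac T{\sigma^2}\Big)\gamma_{T-1}^L+\sqrt8\,\log\Big(\frac T{\sigma^2}\Big)\log^{1/2}\Big(\frac{4T^2\pi^2}{6\delta}\Big)\Big(\sqrt{C_2}\,\|f\|_U+\sqrt{\gamma_{T-1}^L}\Big)+C_2\|f\|_U^2 .
$$

The last assertion is Theorem 1 of [15]. As there, the implied constant depends on $\|f\|_U$, but the algorithm need not know this norm, since $c_1$ may be any positive number.

The full proof is in the appendix. It has three steps.

First, we divide the GP marginal likelihood of the data by their Gaussian likelihood under $f$. The ratio has expectation at most one, so it is rarely large. To cover all length-scales at once, we round $\theta$ down to a grid. By (5), a slightly inflated grid kernel dominates $k^\theta$. The two kernel matrices have almost the same trace, so rounding costs only a constant factor (Lemma 1).

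Second, a Cauchy–Schwarz inequality bounds the standardised error of the posterior mean in terms of this same ratio (Lemma 2). Applied to zero data, it also bounds the posterior variance from below (Lemma 3).

Third, we compare EI at the query with EI at $x^*$ and at the maximiser of the posterior mean. This bounds $r_t$ by a multiple of the posterior standard deviation (Lemma 4), and (4) controls the sum.

Several of these ideas have earlier sources.

- The expectation bound is the method of mixtures [11, 1, 5]. Its marginal likelihood form is used for a fixed kernel in [10, 6].
- Bracketing likelihoods is classical [16], as is bracketing Gaussian densities by inflating their variance [7].
- Inequality (5) is the calculation behind Lemma 4 of [4]. Spectral comparison of posterior variances, and likelihood ratio bounds uniform in the hyper-parameters, also appear in the Bayesian analysis of GP-UCB in [14].
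- Lemma 2 is a finite-dimensional relative of Lemma 7.2 of [12], and the final summation follows that paper.
- The two comparison points in Lemma 4 and the value of the variance lower bound come from [15]. We replace the two-sided EI estimate of [4, 15] by a single event on which a Gaussian sample is optimistic, a device familiar from Thompson sampling [2].

## 4 Conclusion

The regret bound of Wang and de Freitas follows from one likelihood ratio, one Cauchy–Schwarz inequality and two comparisons of EI values. Data-dependent length-scales add only $\mathcal O(\log t)$ to the logarithm of the ratio, and the prescribed scale $\nu_t^2$ already absorbs such a term. No regularity assumption on the length-scale estimator, or on the posterior as a function of $\theta$, is required.

## References

[1] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.

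[2] S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.

[3] F. Berkenkamp, A. P. Schoellig and A. Krause. No-regret Bayesian optimization with unknown hyperparameters. *JMLR*, 20, 2019.

[4] A. D. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 12:2879–2904, 2011.

[5] S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. *ICML*, 2017.

[6] H. Flynn and D. Reeb. Tighter confidence bounds for sequential kernel regression. arXiv preprint, 2024.

[7] C. R. Genovese and L. Wasserman. Rates of convergence for the Gaussian mixture sieve. *Annals of Statistics*, 28, 2000.

[8] D. Hsu, S. M. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17, 2012.

[9] J. Li and H. Luo. Robust Bayesian optimization via tempered posteriors. arXiv:2601.07094, 2026.

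[10] W. Neiswanger and A. Ramdas. Uncertainty quantification using martingales for misspecified Gaussian processes. *ALT*, 2021.

[11] H. Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41, 1970.

[12] N. Srinivas, A. Krause, S. M. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

[13] H. Tran-The, S. Gupta, S. Rana and S. Venkatesh. Regret bounds for expected improvement algorithms in Gaussian process bandit optimization. *AISTATS*, 2022.

[14] H. Wang. Convergence rates of GP-UCB with estimated covariance parameters. arXiv:2612.01049, 2026.

[15] Z. Wang and N. de Freitas. Theoretical analysis of Bayesian optimisation with unknown Gaussian process hyper-parameters. arXiv:1406.7758, 2014.

[16] W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 23, 1995.

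## A Proofs

Throughout, $\theta$ ranges over the box $\theta^L\le\theta\le\theta^U$.

### A.1 Concentration

Let $k$ be a continuous kernel with matrix $K$ on $x_1,\dots,x_n$. Writing $\mathcal N(\cdot\,;0,S)$ for the centred Gaussian density with covariance $S$, define

$$
M_n(k)=\frac{\mathcal N(\mathbf y_n;0,K+\sigma^2I)}{\mathcal N(\boldsymbol\epsilon_n;0,\sigma^2I)},\qquad M_0(k)=1 .
$$

Expanding the densities gives

$$
\sigma^{-2}\|\boldsymbol\epsilon_n\|^2-\mathbf y_n^{\mathsf T}(S_n^\theta)^{-1}\mathbf y_n=2\mathcal I_n^\theta+2\log M_n(k^\theta). \tag{8}
$$

**Lemma 1.** *Let $C_1=1+d+\log(C_2d^d)+1/(2\sigma^2)$. With probability at least $1-\delta$, we have $\log M_{t-1}(k^\theta)\le C_1\ell_t$ for all $t\ge1$ and all $\theta$.*

*Proof.* First fix $k$. Let $g$ be a centred GP with covariance $k$, independent of the experiment. Since $k$ is continuous, $g$ can be taken jointly measurable. The numerator of $M_n(k)$ is the average over $g$ of the Gaussian likelihood of $\mathbf y_n$. Hence, with $D_i=g(x_i)-f(x_i)$,

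$$
M_n(k)=\mathbb E_g\prod_{i=1}^n\exp\Big(\frac{D_i\epsilon_i}{\sigma^2}-\frac{D_i^2}{2\sigma^2}\Big).
$$

For fixed $g$, the variable $D_i$ is $\mathcal F_{i-1}$-measurable, so by (3) the $i$th factor has conditional mean at most one. Successive conditioning and Tonelli's theorem give $\mathbb EM_n(k)\le1$.

Let $G_t$ be the set of points in the box whose $i$th coordinate is an integer multiple of $\theta_i^L/(dt)$ for every $i$. Then $|G_t|\le C_2(dt)^d$. Since $\sum_te^{-\ell_t}<\delta$, Markov's inequality and a union bound show that, with probability at least $1-\delta$,

$$
M_{t-1}(e^{1/t}k^{\theta'})\le C_2(dt)^de^{\ell_t}\qquad\text{for all }t\ge1\text{ and }\theta'\in G_t. \tag{9}
$$

The claim is trivial for $t=1$, so take $t\ge2$ and any $\theta$. Round $\theta$ down to $\theta'\in G_t$. Each ratio $\theta_i/\theta_i'$ is at most $1+1/(dt)$, so (5) gives

$$
S:=K_{t-1}^\theta+\sigma^2I\;\preceq\;\bar S:=e^{1/t}K_{t-1}^{\theta'}+\sigma^2I .
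$$

Both $K_{t-1}^\theta$ and $K_{t-1}^{\theta'}$ have unit diagonal, so $\operatorname{tr}(\bar S-S)=(t-1)(e^{1/t}-1)\le1$. Applying $\log u\le u-1$ to the eigenvalues of $S^{-1}\bar S$, and using $S\succeq\sigma^2I$, we get

$$
\log\frac{\det\bar S}{\det S}\le\operatorname{tr}\big(S^{-1}(\bar S-S)\big)\le\sigma^{-2}.
$$

Together with $S^{-1}\succeq\bar S^{-1}$, this shows that $\mathcal N(\cdot\,;0,S)\le e^{1/(2\sigma^2)}\mathcal N(\cdot\,;0,\bar S)$ everywhere. On the event (9), therefore,

$$
\log M_{t-1}(k^\theta)\le\frac1{2\sigma^2}+\log\big(C_2(dt)^d\big)+\ell_t\le C_1\ell_t .\qquad\square
$$

### A.2 Supporting lemmas

The next two lemmas are deterministic. They hold for any points $x_1,\dots,x_n,x\in\mathcal X$ and any vector $\mathbf y_n$.

**Lemma 2.** *If $h\otimes h\preceq B^2k^\theta$ with $B\ge0$, and $\mathbf e=(y_i-h(x_i))_{i\le n}$, then*

$$
\frac{(h(x)-\mu_n(x;\theta))^2}{\sigma_n^2(x;\theta)}+\mathbf y_n^{\mathsf T}(S_n^\theta)^{-1}\mathbf y_n\le B^2+\sigma^{-2}\|\mathbf e\|^2 .
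$$

*Proof.* Let $K$ be the matrix of $k^\theta$ on $x_1,\dots,x_n,x$, and put

$$
\Sigma_\theta=K+\sigma^2\operatorname{diag}(1,\dots,1,0).
$$

This matrix is positive definite, because $\sigma>0$ and $k^\theta(x,x)=1$. By block inversion, the left side of the lemma equals $\mathbf v^{\mathsf T}\Sigma_\theta^{-1}\mathbf v$, where $\mathbf v=(\mathbf y_n,h(x))$. For any $\mathbf w=(\mathbf b,b_0)\in\mathbb R^n\times\mathbb R$,

$$
\begin{aligned}
\mathbf w^{\mathsf T}\mathbf v
&=\Big(\sum_{i=1}^nb_ih(x_i)+b_0h(x)\Big)+\mathbf b^{\mathsf T}\mathbf e\\
&\le B\sqrt{\mathbf w^{\mathsf T}K\mathbf w}+\|\mathbf e\|\,\|\mathbf b\|
\le\sqrt{B^2+\sigma^{-2}\|\mathbf e\|^2}\,\sqrt{\mathbf w^{\mathsf T}\Sigma_\theta\mathbf w}.
\end{aligned}
$$

Take $\mathbf w=\Sigma_\theta^{-1}\mathbf v$. $\square$

**Lemma 3.** *We have $(1+n/\sigma^2)^{-1}\le\sigma_n^2(x;\theta)\le C_2\,\sigma_n^2(x;\theta^L)$ and $\gamma_n^\theta\le C_2\gamma_n^L$.*

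*Proof.* For the lower bound, apply Lemma 2 with $\mathbf y_n=0$, $h=k^\theta(x,\cdot)$ and $B=1$, noting that $h(x)=1$ and $|h|\le1$.

For the upper bound, (5) and $C_2\ge1$ give $\Sigma_\theta\preceq C_2\Sigma_{\theta^L}$. Inversion reverses this order, and the last diagonal entry of $\Sigma_\theta^{-1}$ is $1/\sigma_n^2(x;\theta)$.

The last claim now follows from (4) and $\log(1+C_2u)\le C_2\log(1+u)$ for $u\ge0$. $\square$

### A.3 A property of the expected improvement acquisition function

**Lemma 4.** *Let $\mu$ and $s$ be functions on $\mathcal X$ with $s\ge s_0>0$ and $|f-\mu|\le as$. Let $\mu^+=\mu(x^+)$ be the maximum of $\mu$, and let $\hat x$ maximise $\alpha(x)=\mathbb E(\mu(x)+s(x)Z-\mu^+)_+$. Then*

$$
f(x^*)-f(\hat x)\le s(\hat x)\Big(a+\frac1{\Phi(-a)}+\sqrt{2\log\frac{s(\hat x)}{s_0}}\Big).
$$

*Proof.* Put $z=(\mu^+-\mu(\hat x))/s(\hat x)\ge0$. For every $x$,

$$
\alpha(x)\le\alpha(\hat x)=s(\hat x)\,\mathbb E(Z-z)_+\le s(\hat x)\,\mathbb E[Z\mathbf 1_{Z>z}]=s(\hat x)\phi(z). \tag{10}
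$$

On the event $Z\ge a$ we have $\mu(x^*)+s(x^*)Z\ge f(x^*)$. Hence $\alpha(x^*)\ge\Phi(-a)(f(x^*)-\mu^+)$, and (10) gives

$$
f(x^*)-\mu^+\le s(\hat x)/\Phi(-a).
$$

Also $\alpha(x^+)=s(x^+)\phi(0)\ge s_0\phi(0)$, so (10) gives $z^2\le2\log(s(\hat x)/s_0)$. Adding $\mu^+-f(\hat x)\le(z+a)s(\hat x)$ to the last display proves the lemma. $\square$

### A.4 Proof of main result

*Proof of Theorem 1.* Work on the event of Lemma 1. Fix $T$, put $m=e+T/\sigma^2$, and let $t\le T$.

By (6), Lemma 2 applies with $h=f$, $B^2=C_2\|f\|_U^2$ and $\mathbf e=\boldsymbol\epsilon_{t-1}$. Using (8), Lemma 1 and then (2), we obtain for every $x$

$$
\frac{(f(x)-\mu_{t-1}(x;\theta_t))^2}{\sigma_{t-1}^2(x;\theta_t)}\le C_2\|f\|_U^2+2\mathcal I_{t-1}^{\theta_t}+2C_1\ell_t\le a^2\nu_t^2, \tag{11}
$$

where $a=\sqrt{(C_2\|f\|_U^2+2C_1)/c_1}$.

By (11) and Lemma 3, the hypotheses of Lemma 4 hold with $\mu=\mu_{t-1}(\cdot\,;\theta_t)$, $s=\nu_t\sigma_{t-1}(\cdot\,;\theta_t)$ and $s_0=\nu_t/\sqrt m$. Writing $A=a+1/\Phi(-a)$ and $v_t=\sigma_{t-1}^2(x_t;\theta_t)\le1$, we get

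$$
r_t\le\nu_t\sqrt{v_t}\,\big(A+\sqrt{\log(mv_t)}\big)\le(A+1)\,\nu_t\sqrt{v_t\log m}. \tag{12}
$$

By (2) and Lemma 3, $\nu_t^2\le c_2C_2(\gamma_{T-1}^L+\ell_T)$. Concavity gives $\gamma_1u\le\frac12\log(1+\sigma^{-2}u)$ for $u\in[0,1]$, so Lemma 3 and (4) yield

$$
\sum_{t=1}^Tv_t\le C_2\sum_{t=1}^T\sigma_{t-1}^2(x_t;\theta^L)\le\frac{C_2\gamma_T^L}{\gamma_1}. \tag{13}
$$

Summing (12) and using $\sum_t\sqrt{v_t}\le\sqrt{T\sum_tv_t}$ proves (7), with $C=(A+1)C_2\sqrt{c_2/\gamma_1}$.

Finally, let $T\ge\max\{2,3\sigma^2\}$. Then $\gamma_{T-1}^L\ge\gamma_1$ and $2\log(T/\sigma^2)\ge\log m\ge\sqrt{\log m}$. Dropping the terms of $\beta_T$ that contain $\|f\|_U$ leaves

$$
\beta_T\ge2\log\Big(\frac T{\sigma^2}\Big)\sqrt{\gamma_{T-1}^L}\Big(\sqrt{\gamma_{T-1}^L}+\sqrt{\ell_T}\Big)\ge\sqrt{\gamma_1\,(\gamma_{T-1}^L+\ell_T)\log m}.
$$

Hence (7) gives $R_T\le C\gamma_1^{-1/2}\beta_T\sqrt{\gamma_T^LT}$. $\square$

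**Remark.** The lower bound on $\nu_t$ enters only in (11), where $\nu_t^2\ge c_1(\mathcal I_{t-1}^{\theta_t}+\ell_t)$ suffices. The theorem therefore also holds with the computable gain $\mathcal I_{t-1}^{\theta_t}$ in place of $\gamma_{t-1}^{\theta_t}$ in (2), as asserted in Section 2.2 of [15].
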